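\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\jump}{\mathcal{T}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\yhat}{\widehat{y}}
\newcommand{\uhat}{\widehat{\mathbf{u}}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
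\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\spn}{span}

\title{Uniform regret bounds over $\R^d$ for sequential linear regression \\
from one triangular factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaillard, Gerchinovitz, Huard and Stoltz proved that when the features are known beforehand, a variant of non-linear ridge regression has regret at most $dB^2\ln(1+T/d)+dB^2$ against all of $\R^d$, for $T$ observations in $[-B,B]$. We give a simpler proof of their theorem, for the same forecaster, every regularization parameter, and features of any rank. The optimality condition that defines the forecaster shows that its predictions can be read from the Cholesky factor of a single matrix with at most two distinct eigenvalues. Expanding a square then gives the bound. The proof uses no potential function, no rank-one update formula and no reduction to full rank. The same idea proves their bound for sequentially revealed features.
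\end{abstract}

\noindent\textbf{Keywords:} Individual sequences, uniform regret, non-linear ridge regression, Cholesky factorization

\section{Introduction and setting}

We study sequential linear regression with the square loss, with no stochastic assumption on the data. At each round $t=1,\ldots,T$, a learner who knows a feature vector $\bx_t\in\R^d$ and the past outputs a prediction $\yhat_t\in\R$, and then sees an observation $y_t\in[-B,B]$. The features are arbitrary and the learner is not told $B$. The features are \emph{beforehand-known} if $\bx_1,\ldots,\bx_T$ are all available at the start, and \emph{sequentially revealed} if $\bx_t$ only becomes available at round $t$.

The regret against $\bu\in\R^d$ is
\[
\regret_T(\bu)=\sum_{t=1}^T(y_t-\yhat_t)^2-\sum_{t=1}^T(y_t-\bu\cdot\bx_t)^2\,,
\]
and its supremum over $\R^d$ is the \emph{uniform regret}. The main theorem of \citet[Theorem~7]{GGHS19} bounds the uniform regret for beforehand-known features, with the optimal leading term $dB^2\ln T$. Our purpose is to simplify its proof.

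\paragraph{Notation.}
We write $\bX_t=[\bx_1\,\cdots\,\bx_t]$ for the $d\times t$ matrix of features, and $\bX=\bX_T$. The Gram matrix $\bG_t=\bX_t\bX_t\tp$ has rank $r_t$ and positive eigenvalues $\lambda_1(\bG_t)\geq\cdots\geq\lambda_{r_t}(\bG_t)$. We mostly work in $\R^T$, with its Euclidean norm and canonical basis $\be_1,\ldots,\be_T$. It contains $\by=(y_1,\ldots,y_T)\tp$ and the $r_T$--dimensional subspace
\[
V=\bigl\{(\bu\cdot\bx_1,\ldots,\bu\cdot\bx_T)\tp:\bu\in\R^d\bigr\}\,.
\]
With $\bP$ the orthogonal projection onto $V$, the uniform regret is
\begin{equation}
\label{eq:unif}
\sup_{\bu\in\R^d}\regret_T(\bu)=\sum_{t=1}^T(y_t-\yhat_t)^2-\norm{\by-\bP\by}^2\,.
\end{equation}

\paragraph{Earlier works.}
Non-linear ridge regression is due to \citet{Vovk01} and \citet{AW01}. Uniform regret with beforehand-known features was studied by \citet{BKMTW15}, whose closed-form bound has leading term $2dB^2\ln T$. \citet{GGHS19} removed the factor $2$ by regularizing with $\bG_T$. They reduce to full rank, whiten the features, and apply the classical bound for non-linear ridge regression \citep[Theorem~11.8]{CBL06}. That bound has a short proof by convex duality, due to \citet{OCC15}, which is completed by the usual log-determinant lemma. \citet{QRZ24} point out that the theorem can also be recovered from exponential weights with a Gaussian prior, or from deterministic identities for online regression.

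The closest work in spirit is that of \citet{ZK13}. They express the best regularized loss, a quadratic form in $\by$, as a weighted sum of the squared errors of ordinary online ridge regression, and they trace this identity back to \citet{AW01}. The ordinary and non-linear ridge predictions differ by an explicit factor, and the latter is the former computed with an extra example $(\bx_t,0)$; see \citet{Vovk01} and \citet[Section~3.3]{GKV04}. The link between triangular factors and one-step prediction errors is classical in linear estimation \citep{KSH00} and underlies the recursive residuals of \citet{BDE75}. \citet{HS26} recently used Cholesky identities for confidence intervals in online kernel regression. Our key equality~\eqref{eq:key} could be assembled from these known formulas. What we believe to be new is its direct derivation from the optimality condition, which makes all of them unnecessary.

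\paragraph{Organization of the paper and contributions.}
Section~\ref{sec:known} recalls two elementary facts and, for context, the lower bound. Section~\ref{sec:before} contains our main contribution, the new proof of the theorem for beforehand-known features; Remark~\ref{rk:compare} compares it with the shortest earlier proof we know. Section~\ref{sec:seq} applies the same idea to the other new upper bound of \citet[Theorem~11]{GGHS19}, for sequentially revealed features. The appendix proves the lower bound by a known argument.

\section{Two elementary facts and a lower bound / Known results}
\label{sec:known}

\subsection{The two facts used for the upper bounds}

\begin{fact}[Cholesky factorization]
\label{fact:chol}
Every symmetric positive definite $T\times T$ matrix $\bM$ can be written as $\bL\tp\bL$, where $\bL$ is lower triangular with a positive diagonal.
\end{fact}

\begin{proof}
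Apply Gram--Schmidt to $\be_T,\ldots,\be_1$, in this order, for the inner product $\bv\tp\bM\bw$. Take as column $t$ of $\bL$ the coordinates of $\be_t$ in the resulting orthonormal basis.
\end{proof}

\begin{fact}
\label{fact:square}
For $y,p\in\R$ and $0<a\leq1$, we have $(y-p)^2\leq(ay-p/a)^2+(1-a^2)\,y^2$.
\end{fact}

\begin{proof}
The right-hand side exceeds the left-hand side by $(a^{-2}-1)\,p^2$.
\end{proof}

\subsection{Lower bound on the uniform regret}

The following bound, proved in Appendix~\ref{app:lower}, shows that the leading term $dB^2\ln T$ is optimal. It plays no role in the proofs of the upper bounds.

\begin{theorem}
\label{thm:lower}
Let $T\geq\max\{d,3\}$ and $B>0$. There are features in $[0,1]^d$ such that every forecaster, even knowing them beforehand, satisfies on some sequence of observations in $[-B,B]$
\[
\sup_{\bu\in\R^d}\regret_T(\bu)\geq dB^2\bigl(\ln\lfloor T/d\rfloor-\ln\ln T\bigr)\,.
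\]
\end{theorem}

As $\lfloor T/d\rfloor\geq T/(2d)$, this implies the lower bound $dB^2\bigl(\ln T-(3+\ln d)-\ln\ln T\bigr)$ stated for $T\geq8$ by \citet[Theorem~4]{GGHS19}. (When $T<d$, that quantity is negative and null observations suffice.)

\section{Beforehand-known features / New proof}
\label{sec:before}

Given $\lambda>0$, the \emph{non-linear ridge regression algorithm with adapted regularization} predicts $\yhat_t=\uhat_t\cdot\bx_t$, where
\begin{equation}
\label{eq:algo}
\uhat_t\in\argmin_{\bu\in\R^d}\left\{\sum_{s=1}^{t-1}(y_s-\bu\cdot\bx_s)^2+(\bu\cdot\bx_t)^2+\lambda\sum_{s=1}^T(\bu\cdot\bx_s)^2\right\}.
\end{equation}
\citet{GGHS19} select the minimizer of smallest norm, so that $\uhat_1=0$. Here any minimizer may be used.

\begin{theorem}[see Theorem~7 of \citealp{GGHS19}]
\label{thm:main}
For every $\lambda>0$ and $T\geq1$, all $\bx_1,\ldots,\bx_T\in\R^d$ and all $y_1,\ldots,y_T\in[-B,B]$, the forecaster~\eqref{eq:algo} satisfies
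\[
\sup_{\bu\in\R^d}\regret_T(\bu)\leq\frac{\lambda}{1+\lambda}\,TB^2+r_TB^2\ln\Bigl(1+\frac1\lambda\Bigr)\,.
\]
\end{theorem}

The original statement has the slightly larger first term $\lambda TB^2$. The choice $\lambda=d/T$ gives a uniform regret of at most $dB^2\ln(1+T/d)+dB^2$. When $0<r_T<T$, the choice $\lambda=r_T/(T-r_T)$ gives $r_TB^2\bigl(1+\ln(T/r_T)\bigr)$.

\begin{proof}
The symmetric matrix
\[
\bM=\bI_T-\frac{1}{1+\lambda}\,\bP
\]
multiplies $V$ by $\lambda/(1+\lambda)$ and is the identity on $V^\perp$. Write $\bM=\bL\tp\bL$ as in Fact~\ref{fact:chol}, and let $a_t=\bL_{tt}$. Then $a_t^2\leq\bM_{tt}\leq1$, and
\begin{equation}
\label{eq:ends}
\norm{\bL\by}^2=\by\tp\bM\by=\norm{\by-\bP\by}^2+\frac{\lambda}{1+\lambda}\norm{\bP\by}^2\,,
\qquad
\prod_{t=1}^Ta_t^2=\det\bM=\Bigl(\frac{\lambda}{1+\lambda}\Bigr)^{r_T}.
\end{equation}
We show that at every round,
\begin{equation}
\label{eq:key}
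(\bL\by)_t=a_ty_t-\yhat_t/a_t\,.
\end{equation}

\noindent\emph{Proof of~\eqref{eq:key}.}~~Fix $t$. Let $\bv=\bX\tp\uhat_t\in V$, so that $v_t=\yhat_t$, and let
\[
\bz=(y_1,\ldots,y_{t-1},\,0,\,v_{t+1},\ldots,v_T)\tp\,.
\]
By~\eqref{eq:algo}, $\bv$ minimizes $\bw\mapsto\sum_{s\leq t}(w_s-z_s)^2+\lambda\norm{\bw}^2$ over $V$. The gradient at $\bv$, namely $2(\bv-\bz)+2\lambda\bv$, is therefore orthogonal to $V$. This means that $\bP\bz=(1+\lambda)\bv$, that is, $\bM\bz=\bz-\bv$, or
\[
\bL\bz=(\bL\tp)^{-1}(\bz-\bv)\,.
\]
Take coordinate $t$ of each side. On the left we get $(\bL\by)_t-a_ty_t$, because $\bL$ is lower triangular. On the right we get $-\yhat_t/a_t$, because $(\bL\tp)^{-1}$ is upper triangular with diagonal entries $1/a_s$, while $\bz-\bv$ equals $-\yhat_t$ at coordinate $t$ and vanishes afterwards.

\medskip
\noindent\emph{Conclusion.}~~By Fact~\ref{fact:square}, equality~\eqref{eq:key}, and $0\leq1-a_t^2\leq-\ln a_t^2$,
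\[
\sum_{t=1}^T(y_t-\yhat_t)^2\leq\norm{\bL\by}^2-B^2\ln\prod_{t=1}^Ta_t^2\,.
\]
Substitute~\eqref{eq:ends}, and use~\eqref{eq:unif} and $\norm{\bP\by}^2\leq\norm{\by}^2\leq TB^2$.
\end{proof}

\begin{remark}[Comparison with earlier proofs]
\label{rk:compare}
The shortest earlier route we know skips the whitening and runs the argument of \citet{OCC15} directly on $\bA_t=\lambda\bG_T+\bG_t$ and $\bb_t=\sum_{s\leq t}y_s\bx_s$. It has four steps.
\begin{enumerate}
\item Restrict the problem to the span of the features, so that $\bA_t$ is invertible, and solve~\eqref{eq:algo} as $\uhat_t=\bA_t^{-1}\bb_{t-1}$.
\item Bound the increments of the potential $\bb_t\tp\bA_t^{-1}\bb_t$ and telescope. This requires comparing $\bA_t^{-1}$ with $\bA_{t-1}^{-1}$, by convex duality or by the Sherman--Morrison formula.
\item Prove the rank-one formula $\bx_t\tp\bA_t^{-1}\bx_t=1-\det\bA_{t-1}/\det\bA_t$, and telescope a second potential, $\ln\det\bA_t$.
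\item Evaluate both potentials at $t=0$ and $t=T$.
\end{enumerate}
The fourth step corresponds to~\eqref{eq:ends}, and done exactly it also yields the factor $1/(1+\lambda)$. The first three are replaced by the single equality~\eqref{eq:key}. The rank needs no attention because $\bM$ is always invertible. No determinant lemma is needed because the coefficients $a_t$ are defined as the diagonal of a triangular matrix. Nor is this work moved into Fact~\ref{fact:chol}, which is only an existence statement for a general positive definite matrix: the proof never computes an entry of $\bL$, never solves for $\uhat_t$, and never compares two rounds.
\end{remark}

\section{Sequentially revealed features / New proof}
\label{sec:seq}

For $\lambda=0$, the rule~\eqref{eq:algo} no longer involves future features. It predicts
\begin{equation}
\label{eq:algo0}
\yhat_t=\bx_t\tp\bG_t^\dagger\sum_{s=1}^{t-1}y_s\bx_s\,,
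\end{equation}
where $\dagger$ is the Moore--Penrose inverse. Let $h_t=\bx_t\tp\bG_t^\dagger\bx_t\geq0$, and let $\jump$ be the set of the $r_T$ rounds $t\leq T$ such that $\bx_t\notin\spn\{\bx_1,\ldots,\bx_{t-1}\}$.

\begin{theorem}[see Theorem~11 of \citealp{GGHS19}]
\label{thm:seq}
For every $T\geq1$, all $\bx_1,\ldots,\bx_T\in\R^d$ and all $y_1,\ldots,y_T\in[-B,B]$, the forecaster~\eqref{eq:algo0} satisfies
\[
\sup_{\bu\in\R^d}\regret_T(\bu)\leq B^2\sum_{t=1}^Th_t
\leq B^2\sum_{k=1}^{r_T}\ln\lambda_k(\bG_T)+B^2\sum_{t\in\jump}\ln\frac{1}{\lambda_{r_t}(\bG_t)}+r_TB^2\,.
\]
\end{theorem}

For a fixed bounded sequence of features, the right-hand side is at most $dB^2\ln T$ plus a constant depending on the sequence. Some such dependence is necessary: \citet{CQRZ26} show that for $d\geq2$, no sublinear bound holds uniformly over sequentially revealed features.

The first inequality goes back to \citet{FW03}. \citet{GGHS19} obtain it by letting the regularization vanish, and obtain the second from a rank-one formula for products of positive eigenvalues. We instead factor $\bI_T-\bP$, which is the matrix $\bM$ for $\lambda=0$. The nonzero rows $\bq_t$ of its triangular factor are the vectors that define the recursive residuals of \citet{BDE75}.

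\begin{proof}
\emph{Proof of the first inequality.}~~The matrix $\bI_t-\bX_t\tp\bG_t^\dagger\bX_t$ is the orthogonal projection onto $\ker\bX_t$. Let $\bw_t\in\R^T$ be its last column, padded with zeros. Then
\[
\bw_t\cdot\by=(1-h_t)\,y_t-\yhat_t\,,
\]
and $\bw_t$ is the orthogonal projection of $\be_t$ onto $\ker\bX\cap\spn\{\be_1,\ldots,\be_t\}$. This space contains $\bw_s$ for $s\leq t$. Hence $\bw_s\cdot\bw_t=\bw_s\cdot\be_t$, which is $0$ for $s<t$ and $1-h_t$ for $s=t$. Also, $\bw_t=0$ exactly when no linear relation among $\bx_1,\ldots,\bx_t$ involves $\bx_t$, that is, when $t\in\jump$.

For $t\in\jump$ we thus have $h_t=1$ and $\yhat_t=0$, and the loss is $h_ty_t^2$. For $t\notin\jump$, let $a_t=\sqrt{1-h_t}\in(0,1]$ and $\bq_t=\bw_t/a_t$. These $T-r_T$ vectors form an orthonormal basis of $\ker\bX=V^\perp$, and $\bq_t\cdot\by=a_ty_t-\yhat_t/a_t$, as in~\eqref{eq:key}. Fact~\ref{fact:square} gives
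\[
\sum_{t=1}^T(y_t-\yhat_t)^2\leq\sum_{t\notin\jump}(\bq_t\cdot\by)^2+\sum_{t=1}^Th_ty_t^2\leq\norm{\by-\bP\by}^2+B^2\sum_{t=1}^Th_t\,.
\]

\noindent\emph{Proof of the second inequality.}~~For $t\in\jump$, let $\bn_t$ be a unit vector of $\spn\{\bx_1,\ldots,\bx_t\}$ orthogonal to $\bx_1,\ldots,\bx_{t-1}$. The $\bn_t$ form an orthonormal basis of the image of $\bX$. Since $\bn_t$ lies in the image of $\bG_t$,
\begin{equation}
\label{eq:height}
(\bn_t\cdot\bx_t)^2=\bn_t\tp\bG_t\bn_t\geq\lambda_{r_t}(\bG_t)\,.
\end{equation}
We complete the $\bq_t$ into $T\times T$ matrices $\bQ$ and $\bS$. For $t\notin\jump$, column $t$ of both is $\bq_t$. For $t\in\jump$, it is $\be_t$ in $\bQ$ and $\bX\tp\bn_t$ in $\bS$. Then:
\begin{itemize}
\item $\bQ$ is upper triangular, with $(\det\bQ)^2=\prod_{t\notin\jump}(1-h_t)$.
\item $\bS\bS\tp=(\bI_T-\bP)+\bX\tp\bX$ is the identity on $V^\perp$, and its eigenvalues on $V$ are the $\lambda_k(\bG_T)$.
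\item $\bS\tp\bQ$ is upper triangular once the indices outside $\jump$ are listed first. Indeed, the $\bq_t$ are orthonormal, $\bX\bq_t=0$, and $\bn_s\cdot\bx_t=0$ for $t<s$. Its diagonal entries are $1$ for $t\notin\jump$ and $\bn_t\cdot\bx_t$ for $t\in\jump$.
\end{itemize}
Computing $\det(\bS\tp\bQ)^2$ in two ways yields
\[
\prod_{k=1}^{r_T}\lambda_k(\bG_T)\,\prod_{t\notin\jump}(1-h_t)=\prod_{t\in\jump}(\bn_t\cdot\bx_t)^2\,.
\]
We conclude by combining this with~\eqref{eq:height} and $\sum_{t=1}^Th_t\leq r_T-\sum_{t\notin\jump}\ln(1-h_t)$.
\end{proof}

\appendix
\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

The recursion and the adversary below are those of \citet{TW00}; see also \citet{BKMTW15}. We run them on $d$ successive blocks.

\begin{proof}
By scaling, assume $B=1$. Let $n=\lfloor T/d\rfloor$. Define $c_n=1/n$ and $c_{t-1}=c_t(1+c_t)$ for $1\leq t\leq n$, and let $C=c_1+\cdots+c_n$. We have
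\[
1-c_t\leq\frac{1}{c_t}-\frac{1}{c_{t-1}}=\frac{1}{1+c_t}\leq1\,.
\]
Summing the upper bounds gives $1/c_t\geq t$, and summing the lower bounds gives $1/c_0\leq C$. Hence
\[
C\geq\sum_{t=1}^n\ln(1+c_t)=\ln(nc_0)\geq\ln n-\ln C\,.
\]
If $C\leq\ln T$, this yields $C\geq\ln n-\ln\ln T$. If $C>\ln T$, the same inequality holds because $T\geq3$.

Take $d$ blocks of $n$ rounds. In block $j$, all features equal the $j$-th canonical vector of $\R^d$. The remaining rounds have $\bx_t=0$ and $y_t=0$, and cannot decrease the regret. The uniform regret is therefore at least the sum over the blocks of the regret against the best constant.

Number the rounds of a block from $1$ to $n$, and let $\sigma_t=y_1+\cdots+y_t$, with $\sigma_0=0$. Draw $y_t\in\{-1,1\}$ with conditional mean $c_t\sigma_{t-1}$, which lies in $[-1,1]$ since $c_t\leq1/t$. No prediction has a smaller expected loss than this conditional mean, whose loss is
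\[
(y_t-c_t\sigma_{t-1})^2=1+c_t+c_{t-1}\sigma_{t-1}^2-c_t\sigma_t^2\,.
\]
These losses sum to $C+n-\sigma_n^2/n$, while the best constant loses $n-\sigma_n^2/n$. The expected uniform regret is thus at least $dC$, and some sequence of observations achieves at least this value.
\end{proof}

\end{document}
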